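# Complexity of Troubleshooting at a Few Locations

Claude

*Autonomous unpublished manuscript*

We study single-fault troubleshooting in which $n$ repair actions are spread over $L$ locations and every change of location costs one extra unit. A classical dynamic program minimizes the expected cost of repair (ECR) in $O(n^L)$ operations for fixed $L$. We prove that, under the strong exponential time hypothesis, time $O(n^{L-2-\varepsilon})$ is impossible for every $L\ge4$ and $\varepsilon>0$. With $L$ as a parameter and numbers written in unary, the problem is XNLP-complete, even for equally probable faults. Both results apply to minimizing total weighted completion time on one machine with unit family setup times.

> "I've checked the cable. Shall I try the toner while I'm down here?"
>
> "Not if you will be coming back after the router."
>
> "Will I be coming back after the router?"
>
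> "That depends on how much you leave undone in the server room."
>
> "And how much should I leave undone in the server room?"
>
> "Well, that depends on the toner."

## 1. INTRODUCTION

Vomlelová [1] proved that troubleshooting is NP-hard when the cost of an action depends on the action before it. Her motivating example is a user who walks between a computer and a printer. Her proof, however, uses an arbitrary metric with a separate point for every action. It does not tell us how hard the example itself is, where many actions share a few locations. We give a nearly exact answer, under standard complexity assumptions.

### 1.1. Problem Definition

Exactly one of the actions $A_1,\dots,A_n$ repairs the device. Action $A_i$ has a *weight* $w_i>0$, an *own cost* $c_i>0$, and one of $L$ *locations*. It is the successful action with probability $w_i/W$, where $W=\sum_i w_i$. Performed directly after $A_j$, it costs

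$$c_{A_i}(A_j)=\begin{cases}c_i&\text{if $A_i$ and $A_j$ have the same location,}\\ c_i+1&\text{otherwise.}\end{cases}$$

We call the extra unit a *walk*. The first action also requires a walk.

For a sequence $\pi$ of all actions, let $C_i$ be the total paid up to and including $A_i$. Then

$$\mathrm{ECR}(\pi)=Z(\pi)/W,\qquad Z(\pi)=\sum_i w_iC_i .$$

The decision problem asks whether some sequence has $\mathrm{ECR}\le K$. A *visit* is a maximal run of consecutive actions at one location, and $V(\pi)$ is the number of visits.

### 1.2. Related Problems

(1) Without walks, it is optimal to sort the actions by $c_i/w_i$ [2, 3].

(2) With general distances, the problem contains the traveling repairman problem [1]. On weighted trees that problem is NP-hard [4] and has a polynomial-time approximation scheme [5].

(3) If access to a cluster of actions is paid for only once, troubleshooting is polynomial for trees of clusters [6]. Lín [7] proved hardness of approximation for acyclic graphs of clusters, and also for dependent actions, dependent faults, and observations.

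(4) In scheduling terms, our locations are job families and our walks are setups. The problem is then $1\,|\,s_f=1\,|\sum w_jC_j$, a special case of a model of Monma and Potts [8].

### 1.3. Complexity of Algorithms

Monma and Potts [8] showed that the problem is polynomial for fixed $L$, and Ghosh [9] gave an $O(L^2n^L)$ algorithm. The survey [10] lists the complexity for unbounded $L$ as open. Hardness has been published for neighboring problems, such as maximum lateness with family setups [11] and weighted completion time on parallel machines [12]. We know of no published lower bound in terms of $L$ for our problem.

We use two standard hypotheses [13]. The exponential time hypothesis (ETH) says that, for some $\delta>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{\delta m})$. The strong hypothesis (SETH) says that for every $\delta<1$ there is a $q$ such that $q$-SAT cannot be solved in time $O(2^{\delta m})$.

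The class XNLP consists of the parameterized problems solvable nondeterministically in time $h(k)s^{O(1)}$ and space $h(k)\log s$. Here $s$ is the input size, $k$ is the parameter, and $h$ is computable. An XNLP-hard problem is W[$t$]-hard for every $t$ [14].

We show that an optimal sequence can be made to store $L-2$ numbers and test them repeatedly (Theorem 1). Under SETH, the best exponent of $n$ therefore lies between $L-2$ and $L$ (Theorem 2). The same construction gives XNLP-completeness for unary input. Under ETH, it excludes time $h(L)n^{o(L)}$ even for equal probabilities or for unit own costs (Theorem 3).

## 2. WALKING COSTS

A technician who will come to the printer twice may do a given check on either occasion without any additional walk. This freedom gives the following standard facts. Part (a) is due to Monma and Potts [8].

**LEMMA 1.** *(a) Some optimal sequence performs the actions of each location in order of $c_i/w_i$, with ties broken by index.*

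*(b) Replace an action of weight $w$ and own cost $c$ by $m$ copies at the same location, each of weight $w/m$ and own cost $c/m$. Then the minimum of $Z$ decreases by exactly $wc(m-1)/(2m)$.*

*Proof.* Let $P$ and $P'$ be blocks of consecutive actions at the same location, with $P$ earlier. Let $\omega$ be the weight between them and $\gamma$ the cost paid between them, walks included. Keeping all walks, we may slide $P$ forward to $P'$, or $P'$ back to $P$. This changes $Z$ by

$$w(P)\gamma-c(P)\omega\qquad\text{or}\qquad c(P')\omega-w(P')\gamma ,$$

respectively. If $c(P)/w(P)\ge c(P')/w(P')$, one of the two changes is nonpositive. Dropping superfluous walks afterwards cannot increase $Z$.

For (a), suppose first that all ratios are distinct. If two successive actions of a location are out of order, slide them together and interchange them. This strictly decreases $Z$. Ties are handled by an arbitrarily small perturbation of the costs.

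For (b), slide runs of copies together until only one run remains. That run acts like the original action, except that its own contribution to $Z$ is smaller by $wc(m-1)/(2m)$. ■

Part (a) gives the dynamic program. A state records the current location and the number of actions done at each location. A step is charged its cost times the weight of the actions not done before it.

In the reduction it is convenient to charge every visit the same amount. Let $C_i^0$ be the sum of the own costs up to and including $A_i$. The *fee problem*, with fee $\varphi$, asks to minimize

$$G(\pi)=\sum_i w_iC_i^0+\varphi V(\pi).$$

**LEMMA 2.** *Consider a fee problem with positive integer data, optimum $G^*$, and an optimal sequence that ends at location $T$. Put $c=\sum_i c_i$ and choose integers*

$$\Lambda>nW,\qquad B>(W+\Lambda\varphi)(\Lambda c+n+1).$$

*Multiply all own costs by $\Lambda$, and add at $T$ an action of weight $\Lambda\varphi$ and own cost $B$. The optimum $Z^*$ of the resulting troubleshooting problem satisfies*

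$$0\le Z^*-\Lambda\varphi(\Lambda c+B)-\Lambda G^*<\Lambda .$$

*Proof.* If the new action is not last, then $Z\ge(\Lambda\varphi+1)B$. By the choice of $B$, every sequence in which it is last is cheaper.

Let it follow a sequence $\pi$ of the old actions. Then

$$Z=\Lambda\varphi(\Lambda c+B)+\Lambda G(\pi)+\Lambda\varphi\chi+\eta .$$

Here $\chi=0$ if $\pi$ ends at $T$, and $\chi=1$ otherwise. The term $\eta$ accounts for the walks in the values $C_i$ of the old actions, so $0\le\eta\le nW<\Lambda$. Both inequalities follow. ■

## 3. LOCATIONS AS MEMORY

Suppose that $N$ minor checks at the printer can be done now or at the next visit. The number done now is a value in $\{0,\dots,N\}$, and the printer keeps it while the technician is elsewhere. We use $k$ locations as registers of this kind. One further location copies each value from one visit to the next, and another tests the values. Together they solve the following problem.

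> **Register problem.** We are given integers $k,d\ge2$, $N\ge1$, and $\beta$. There are $J=kd$ *stations*, and *round* $t\in\{1,\dots,d\}$ consists of stations $(t-1)k+1,\dots,tk$. Each station $j$ has a table $b_j:\{0,\dots,N\}\to\{0,1\}$. We are also given a set $\Gamma\subseteq\{1,\dots,J-k\}$ of *ties*. Tie $g$ joins stations $g$ and $g+k$, and every station belongs to at least one tie.
>
> An assignment $\theta\in\{0,\dots,N\}^J$ is *admissible* if $\theta_g=\theta_{g+k}$ for all $g\in\Gamma$. Let $U^*$ be the minimum, over admissible assignments, of
> $$U(\theta)=\sum_{t=1}^d\min\Big\{1,\sum_{j\text{ in round }t}b_j(\theta_j)\Big\}.$$
> Is $U^*\le\beta$?

**THEOREM 1.** *The register problem reduces to troubleshooting with $k+2$ locations and $n=\Theta(kdN)$ actions. The weights and own costs are positive integers at most $n^C$, for an absolute constant $C$, and each $c_i$ is divisible by $w_i$. The reduction can be computed in time $N\cdot(kd\log(N+1))^{O(1)}$. It can also be computed in logarithmic space.*

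*Proof.* We construct a fee problem and then apply Lemma 2.

The construction uses a large integer $X$. In Steps 1–6, $O(X^a)$ denotes a quantity of absolute value at most $(kdN)^{C_0}X^a$, where $C_0$ is an absolute constant independent of $X$. This convention includes $O(1)$, the case $a=0$. We take $X=(kdN)^{C_1}$, with a constant $C_1$ sufficiently larger than $C_0$. The symbol "const" denotes a quantity independent of the sequence.

**Step 1: the actions.** Write $j\sim g$ if station $j$ belongs to tie $g$. Let $r_j\in\{1,2\}$ be the number of ties at $j$. Let $a_j\in\{1,2\}$ be the number of stations among $j-1,j+1$ that lie in the same round as $j$. Put

$$\kappa=3k,\qquad q_j=\frac{2a_j}{r_j}\in\{1,2,4\},\qquad e_j(i)=\frac{2\,(b_j(0)-b_j(i))}{a_j}.$$

The locations are the *tape* $T$, the *switch* $S$, and the *registers* $R_1,\dots,R_k$. Subscripts of $R$ are read modulo $k$. The fee is $\varphi=X^7$. Each action has an integer *level*, as given in the table, where $1\le i\le N$.

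| Action | Range | Location | Level | Weight |
|---|---|---|---|---|
| post $2j+1$ | $0\le j\le J$ | $T$ | $2j+1$ | $X^6$ |
| post $2j$ | $1\le j\le J$ | $R_j$ | $2j$ | $X^6$ |
| lever $j$ | $1\le j\le J$ | $S$ | $2j$ | $Q_j=q_jX^2$ |
| link $j$ | $j,j+1$ in one round | $S$ | $2j+1$ | $1$ |
| tape cell $(j,i)$ | $1\le j\le J$ | $T$ | $2j$ | $2\kappa X^2+X(e_j(i)-e_j(i-1))$ |
| register cell $(g,i)$ | $g\in\Gamma$ | $R_g$ | $2g+k$ | $3$ |

An action $A$ of level $\mu_A$ has own cost

$$c_A=w_A\mu_A+\lambda_A/X^6 .$$

The *corrections* $\lambda_A=O(X^3)$ are chosen in Step 4 and vanish for posts. Thus $c_A>0$, and $c_A/w_A$ differs from $\mu_A$ by less than $1/2$.

Two actions are *inverted* if the one with strictly higher level comes first. Define

$$I(\pi)=\sum_{A\text{ before }A'}w_Aw_{A'}(\mu_A-\mu_{A'})^+,\qquad\text{where }x^+=\max\{x,0\}.$$

Without corrections, a pair with $A$ before $A'$ contributes $w_Aw_{A'}\mu_A$ to $G$. This is its term in $I$ plus a quantity independent of the order.

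The correction of $A$ adds $\lambda_A/X^6$ times the total weight of $A$ and all later actions. The actions other than posts have total weight $O(X^2)$. Hence, if $\nu_A$ is the number of posts after $A$, every sequence satisfies

$$G=\mathrm{const}+I+X^7V+\sum_A\lambda_A\nu_A+O(1).\tag{1}$$

**Step 2: regular sequences.** Call a sequence *regular* if it has the following four properties.

- Its visits are $T_0,\dots,T_J$ and, between $T_{j-1}$ and $T_j$, *register visit* $j$ and *switch visit* $j$ in either order. Visit $T_j$ contains post $2j+1$, register visit $j$ contains post $2j$, and switch visit $j$ contains lever $j$.
- Tape cell $(j,i)$ is in $T_{j-1}$ or $T_j$. Register cell $(g,i)$ is in register visit $g$ or $g+k$.
- Link $j$ lies between posts $2j$ and $2j+2$, and hence in switch visit $j$ or $j+1$.
- Every visit is ordered by level.

We describe a regular sequence by bits. Let $x_{j,i}$, $z_{g,i}$, and $y_j$ equal $1$ if the corresponding tape cell, register cell, or link is in the earlier of its two visits. Let $\sigma_j=1$ if register visit $j$ precedes switch visit $j$. The third property says that

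$$\sigma_j\ge y_j\ge\sigma_{j+1}\qquad\text{for every link }j.\tag{2}$$

Every choice of bits satisfying (2) occurs. Fix a regular sequence $\pi_0$ with all bits zero.

Put $u_j=\sum_i x_{j,i}$ and $v_g=\sum_i z_{g,i}$. Let $D_j$ be the total weight of the tape cells of station $j$, and let $P_j$ be the weight of those in $T_{j-1}$. Thus

$$P_j=2\kappa X^2u_j+X\epsilon_j,\qquad \epsilon_j=\sum_i\big(e_j(i)-e_j(i-1)\big)x_{j,i}.$$

Finally, put $Y_j=y_{j-1}+y_j$, where a link that does not exist contributes $0$.

**Step 3: inversions in a regular sequence.** There are no inversions within a location, none among posts, levers, and tape cells, and none between a link and a post. The remaining pairs contribute to $I$ as follows.

*Register cells and posts.* In either of its positions, a register cell contributes $3X^6(1+\dots+(k-1))$. The total is a constant $I_0=O(X^6)$.

*Register cells and levers or tape cells.* The cells of tie $g$, paired with the lever and tape cells of station $j$, contribute

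$$\begin{aligned}
&\kappa v_g\,(Q_j\sigma_j+D_j-P_j)&&\text{if }j=g,\\
&\kappa (N-v_g)\,\big(Q_j(1-\sigma_j)+P_j\big)&&\text{if }j=g+k,\\
&3(Q_j+D_j)\big[v_g(2g+k-2j)^++(N-v_g)(2j-2g-k)^+\big]&&\text{if }g<j<g+k,
\end{aligned}$$

and nothing for other $j$.

*Links and tape cells.* Link $j$ contributes $y_j(D_j-P_j)+(1-y_j)P_{j+1}$.

*Pairs among register cells and links.* These actions have weight at most $3$, so the total is $O(1)$.

Collecting the products of bits gives

$$I=I_0+\ell+\kappa\sum_{j\sim g}(Q_j\sigma_j-P_j)v_g-\sum_jP_jY_j+O(1).\tag{3}$$

The first sum runs over all pairs $(j,g)$ with $j\sim g$. The function $\ell$ is affine in the bits. Its coefficients are integers of size $O(X^2)$, which can be read off the expressions above.

**Step 4: the corrections.** In a regular sequence, up to additive constants, $\nu_A$ equals

- $x_{j,i}$ for tape cell $(j,i)$,
- $(2k-1)z_{g,i}$ for register cell $(g,i)$,
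- $y_j$ for link $j$,
- $-\sigma_j$ for lever $j$.

The corrections can therefore produce any affine function of the bits, up to a constant. Define

$$\hat u_j=\sum_i(2i-1)x_{j,i},\qquad \hat v_g=\sum_i(2i-1)z_{g,i},\qquad E_3=\sum_t\big(\sigma_{(t-1)k+1}-\sigma_{tk}\big),$$

$$\Psi=\kappa\sum_jr_j\sum_i\big[i\,e_j(i)-(i-1)e_j(i-1)\big]x_{j,i}+2\sum_jb_j(0)\sigma_j+2\sum_t(1-\sigma_{tk}).$$

All of these are affine. Choose the corrections so that, on regular sequences,

$$\sum_A\lambda_A\nu_A=\mathrm{const}-\ell+X^3E_3+X^2\kappa^2\sum_{j\sim g}(\hat u_j+\hat v_g)+X\Psi.\tag{4}$$

Each $\lambda_A$ is $O(X^3)$, as promised, and is an integer multiple of $1/(2k-1)$. This completes the fee problem.

**Step 5: every optimal sequence is regular.** Comparing an optimal sequence with $\pi_0$ by (1) and (3), we get

$$I+X^7V\le I_0+X^7(3J+1)+O(X^3).\tag{5}$$

An inversion of a post with a post, lever, or tape cell costs at least $X^8$, which (5) excludes. So the posts appear in order, and the lever and tape cells of station $j$ lie between posts $2j-1$ and $2j+1$.

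The $3J+1$ posts and levers now form a subsequence in which neighbors have different locations. Hence $V\ge3J+1$. Since $I_0=O(X^6)$, inequality (5) forces equality. The visits are therefore those of a regular sequence, and the tape cells are correctly placed.

Register cell $(g,i)$ lies in some register visit $j\equiv g\pmod k$. If $j\le g$, it precedes posts $2g+1,\dots,2g+k-1$. If $j\ge g+k$, it follows posts $2g+k+1,\dots,2g+2k-1$. Summed over all register cells, these inversions already cost $I_0$.

Any further inversion with a post costs at least $X^6$ and violates (5). Thus the cell lies between posts $2g$ and $2g+2k$, which gives $j\in\{g,g+k\}$. For the same reason, each link $j$ lies between posts $2j$ and $2j+2$.

Finally, interchanging neighbors within a visit does not change $V$. An optimal sequence therefore orders each visit by $c_A/w_A$, and hence by level.

**Step 6: the optimal value.** By (1), (3), and (4), a regular sequence has

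$$G=\mathrm{const}+X^3E_3+X^2E_2+XE_1+O(1),$$

where

$$E_2=\sum_{j\sim g}\big[\kappa^2(\hat u_j+\hat v_g-2u_jv_g)+\kappa q_j\sigma_jv_g\big]-2\kappa\sum_ju_jY_j,$$

$$E_1=\Psi-\kappa\sum_{j\sim g}\epsilon_jv_g-\sum_j\epsilon_jY_j .$$

The quantities $E_1,E_2,E_3$ are integers of size $O(1)$, and $\pi_0$ has $E_3=E_2=0$.

By (2), $E_3\ge0$, so an optimal sequence has $E_3=0$. This means that all bits $\sigma_j$ and $y_j$ of round $t$ have a common value $s_t$. In that case $2Y_j=2a_j\sigma_j=r_jq_j\sigma_j$, and

$$E_2=\sum_{j\sim g}\Big[\kappa^2(\hat u_j-u_j^2)+\kappa^2(\hat v_g-v_g^2)+\kappa^2(v_g-u_j)^2+\kappa q_j\sigma_j(v_g-u_j)\Big].$$

We have $\hat u_j\ge u_j^2$, with equality exactly when the early cells are those numbered $1,\dots,u_j$. The same holds for $\hat v_g$. Since $\kappa\ge6>q_j$, the last two terms have a positive sum unless $u_j=v_g$, in which case they vanish.

Thus $E_2\ge0$, and an optimal sequence has $E_2=0$. Equality holds exactly when the early cells form initial segments and $u_j=v_g$ for all $j\sim g$. Then $\theta_j=u_j$ is an admissible assignment. Conversely, every admissible $\theta$, together with any $s\in\{0,1\}^d$, arises from a regular sequence with $E_3=E_2=0$.

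For such a sequence, $\epsilon_j=e_j(\theta_j)$. The first term of $\Psi$ telescopes to $\kappa\sum_jr_j\theta_je_j(\theta_j)$ and cancels $-\kappa\sum_{j\sim g}\epsilon_jv_g$. Also, for $j$ in round $t$,

$$-\epsilon_jY_j=2s_t\big(b_j(\theta_j)-b_j(0)\big).$$

Therefore

$$E_1=2\sum_t\Big[1-s_t+s_t\sum_{j\text{ in round }t}b_j(\theta_j)\Big].$$

The minimum over $s$ is $2U(\theta)$, while $\pi_0$ has $E_1=2d$. We conclude that

$$G^*=G(\pi_0)+2X(U^*-d)+O(1).$$

The error is less than $X$ in absolute value. Hence $U^*\le\beta$ if and only if

$$G^*\le G(\pi_0)+2X(\beta-d)+X .$$

**Step 7: return to troubleshooting.** Multiply the own costs, the fee, and this threshold by $(2k-1)X^6$ to make them integers. Regular sequences end at $T$, so Lemma 2 applies and converts the threshold for $G^*$ into one for the ECR. It adds no location.

The table contains at most eleven distinct weights. Choose $\Lambda$ to be the least permitted multiple of their product, and $B$ the least permitted multiple of $\Lambda\varphi$. Then each own cost is divisible by its weight, and all numbers are bounded by a fixed power of $kdN$.

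Once the totals $D_j$ are known, the data of each action take $(kd)^{O(1)}$ arithmetic operations. The value $G(\pi_0)$ takes one pass through $\pi_0$. This gives the time bound. Each output number is obtained by a bounded number of nested loops over integers of logarithmic length, which gives the space bound. ■

## 4. A FIXED NUMBER OF LOCATIONS

Adding one room to an installation can multiply the work of the dynamic program by a factor of order $n$. Under SETH, this factor is unavoidable for all but at most two of the rooms.

**THEOREM 2.** *Assume SETH, and fix $L\ge4$ and $\varepsilon>0$. No algorithm decides troubleshooting with $L$ locations in time $O(n^{L-2-\varepsilon})$. This holds even when all weights and own costs are positive integers at most $n^C$, for an absolute constant $C$.*

*Proof.* We reduce satisfiability to the register problem by splitting the variables into blocks and listing the assignments of each block, as in [15, 16]. Put $k=L-2$. We may assume $\varepsilon<1$.

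Take a $q$-CNF formula with $m$ variables and $M\ge1$ distinct clauses. Add unused variables if necessary, and split the variables into $k$ blocks of size $\lceil m/k\rceil$. Number the assignments of each block $0,\dots,N$. Use all possible ties. An admissible $\theta$ is then a truth assignment, and the $f$th station of every round holds the assignment of block $f$.

Create one round for each clause and each $h\in\{1,\dots,k\}$. The table of its $f$th station is defined as follows.

- For $f<h$, it equals $1$ exactly when block $f$ satisfies a literal of the clause.
- For $f=h$, it equals $1$ exactly when block $f$ satisfies no literal of the clause.
- For $f>h$, it equals $0$.

The round contributes $0$ to $U$ if $h$ is the first block that satisfies the clause, and $1$ otherwise. Hence $U(\theta)$ equals $kM$ minus the number of satisfied clauses. The formula is satisfiable if and only if $U^*\le(k-1)M$.

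Theorem 1 produces a troubleshooting problem with $L$ locations and $n=O(M2^{m/k})$ actions, in time $2^{m/k}m^{O(1)}$. An $O(n^{k-\varepsilon})$ algorithm would therefore solve $q$-SAT in time $2^{(1-\varepsilon/k)m}m^{O(1)}$ for every $q$. This contradicts SETH. ■

## 5. EQUAL PROBABILITIES, EQUAL COSTS

A help desk without failure statistics may treat all faults as equally likely. One without timing data may count each action and each walk as one unit. In both cases the number of locations remains an obstacle.

**THEOREM 3.** *Take $L$ as the parameter. With integer weights and own costs written in unary, the troubleshooting decision problem is XNLP-complete. The problem is XNLP-hard in each of the following cases:*

*(a) all weights are $1$, and the own costs are polynomially bounded integers;*

*(b) all own costs are $1$, so that every step costs $1$ or $2$, and the weights are rational.*

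*Under ETH, neither case can be solved in time $h(L)n^{o(L)}$ for any function $h$.*

*Proof.* For membership, guess a path of the dynamic program one step at a time. It suffices to store $L$ counters, the current location, the remaining weight, and the accumulated cost. The next action of a location, in the order of Lemma 1(a), can be found in logarithmic space. For unary input of size $s$, the computation uses polynomial time and $O(L\log s)$ space.

For hardness we use the following problem. Bodlaender et al. [14] proved it XNLP-complete under parameterized logspace reductions.

> **Chained multicolored clique.** The vertices of a graph are partitioned into layers $V_1,\dots,V_r$, and every edge lies within a layer or between consecutive layers. Each vertex has one of $p$ colors, where $p$ is the parameter. Can we choose one vertex of each color in each layer so that the chosen vertices of any two consecutive layers form a clique?

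A *class* consists of the vertices of one color in one layer. We may assume that $r\ge2$ and that no class is empty. Let $N$ be the number of vertices. Map $\{0,\dots,N\}$ onto each class, so that every value names a vertex of that class.

Put $k=2p$. For each $i<r$, create a group of consecutive rounds. In each of them, the $k$ stations represent the classes of $V_i\cup V_{i+1}$, in order of color, with the odd-numbered layer first. Tie stations $j$ and $j+k$ whenever they represent the same class.

Each group begins with two rounds whose tables are zero, so every station belongs to a tie. It then has one round for each edge within $V_i\cup V_{i+1}$ whose ends lie in different classes. At the two stations of these classes, the table is $0$ on values naming the appropriate end of the edge, and $1$ on other values. The other tables of the round are zero.

An admissible assignment chooses one vertex from each class, and every such choice is possible. An edge round contributes $0$ exactly when both ends of its edge are chosen. If there are $D$ edge rounds, the required cliques exist if and only if

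$$U^*\le D-(r-1)\binom{k}{2}.$$

Apply Theorem 1 to obtain a problem with $2p+2$ locations. For (a), split every action into $w_i$ copies. Their own costs $c_i/w_i$ are integers. For (b), split it into $c_i$ copies instead. In either case, Lemma 1(b) gives the new threshold. The size remains bounded by a polynomial whose degree does not depend on $p$, and all steps use logarithmic space.

For the last claim, apply the reduction of Theorem 2 to 3-SAT and split the actions in the same way. For fixed $k$, the size of the result and the time to build it are at most $2^{C'm/k}m^{O(1)}$, where $C'$ does not depend on $k$. An $h(L)n^{o(L)}$ algorithm would then solve 3-SAT in time $2^{\delta_km}m^{O(1)}$ for each fixed $k$, with $\delta_k\to0$ as $k\to\infty$. This contradicts ETH. ■

## 6. CONCLUSIONS

Dependent costs are hard even when the only dependence is a unit charge for changing location. Under SETH, the classical dynamic program is optimal up to a factor $n^{2+\varepsilon}$, for every fixed $L\ge4$ and every $\varepsilon>0$.

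Theorem 3 also bears on the memory that the program needs. A conjecture of Pilipczuk and Wrochna [17], in the form given in [14], says that no XNLP-hard problem can be solved simultaneously in time $s^{h(k)}$ and space $h(k)s^{O(1)}$. If it holds, no algorithm that is polynomial for each fixed $L$ can keep the degree of its space bound independent of $L$.

These bounds concern exact solutions. For equal probabilities, join a root to each location by an edge of length $1/2$, and join each action to its location by an edge of length $c_i/2$. A traveling repairman on this tree reaches $A_i$ at time $C_i-(1+c_i)/2$. Thus $Z$ exceeds the sum of arrival times by a positive constant, and the scheme of Sitters [5] approximates the ECR within any fixed factor greater than one in polynomial time.

We have not determined the exact exponent between $L-2$ and $L$. The two locations lost in our reduction are the tape and the switch, and we do not know whether either can also serve as a register.
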